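# A short proof of strong convergence of the Martinez-Yanes–Xu projection method for quasi-nonexpansive mean-demiclosed mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kondo proved that a mean-valued CQ iteration of Martinez-Yanes–Xu type converges strongly for two quasi-nonexpansive, mean-demiclosed self-mappings of a closed convex subset of a Hilbert space that have a common fixed point. We give a short, self-contained proof. It rests on one inequality for a single step of the iteration and examines only one weak cluster point. We keep the assumption $\lambda_n,\lambda_n'\to1$ on the inner weights, and weaken the conditions $\liminf a_nb_n>0$ and $\liminf a_nc_n>0$ on the outer weights to $\liminf b_n>0$ and $\liminf c_n>0$. The same inequality proves Kondo's shrinking projection theorem with the same weakening.

*2020 Mathematics Subject Classification:* 47H09, 47J26.

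*Keywords:* CQ method, shrinking projection method, mean-valued iteration, mean-demiclosed mapping, common fixed point.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $F(T)$ for the fixed point set of $T\colon C\to C$. The mapping $T$ is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tp-q\|\le\|p-q\|$ whenever $p\in C$ and $q\in F(T)$.

A *CQ method* builds from the current point $x_n$ a closed convex set $D_n$ containing the desired fixed points, and iterates

$$
\begin{aligned}
x_1&=x\in C,\\
Q_n&=\{h\in C:\langle x-x_n,\ x_n-h\rangle\ge0\},\\
x_{n+1}&=P_{D_n\cap Q_n}x .
\end{aligned}
\tag{1.1}
$$

The construction goes back to Haugazeau [7]; abstract versions appear in [2, 3, 5, 6]. For a nonexpansive $T$ with a fixed point, Nakajo and Takahashi [19] obtained $x_n\to P_{F(T)}x$ with

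$$
y_n=a_nx_n+(1-a_n)Tx_n,\qquad D_n=\{h\in C:\|y_n-h\|\le\|x_n-h\|\},
$$

where $0\le a_n\le a<1$. Martinez-Yanes and Xu [17] added an inner step of Ishikawa type. Takahashi, Takeuchi and Kubota [20] introduced the *shrinking projection method*, which retains all earlier sets $D_n$ instead of using $Q_n$. Versions involving Cesàro means were studied by Alizadeh and Moradlou [1] and by Kondo [11, 12, 13, 14].

Our subject is the scheme of [12]. For $S,T\colon C\to C$, put

$$
S_n=\frac1n\sum_{l=0}^{n-1}S^l,\qquad T_n=\frac1n\sum_{l=0}^{n-1}T^l .
$$

For each $n\in\mathbb N$, let $(\lambda_n,\mu_n,\nu_n,\xi_n,\theta_n)$, $(\lambda'_n,\mu'_n,\nu'_n,\xi'_n,\theta'_n)$ and $(a_n,b_n,c_n)$ be tuples of nonnegative numbers, each with sum $1$. This convention is in force throughout. A point $x_n\in C$ determines

$$
\begin{aligned}
z_n&=\lambda_nx_n+\mu_nSx_n+\nu_nTx_n+\xi_nS_nx_n+\theta_nT_nx_n,\\
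w_n&=\lambda'_nx_n+\mu'_nSx_n+\nu'_nTx_n+\xi'_nS_nx_n+\theta'_nT_nx_n,\\
y_n&=a_nx_n+b_nS_nz_n+c_nT_nw_n,\\
D_n&=\bigl\{h\in C:\|y_n-h\|^2\le\|x_n-h\|^2\\
&\qquad\quad-b_n\bigl(\|x_n\|^2-\|z_n\|^2-2\langle x_n-z_n,h\rangle\bigr)\\
&\qquad\quad-c_n\bigl(\|x_n\|^2-\|w_n\|^2-2\langle x_n-w_n,h\rangle\bigr)\bigr\}.
\end{aligned}
\tag{1.2}
$$

Kondo's main result is the following; mean-demiclosedness is defined in Section 2.

**Theorem 1.1** ([12, Theorem 3.2]). *Suppose that $S,T\colon C\to C$ are quasi-nonexpansive and mean-demiclosed, that $F=F(S)\cap F(T)\neq\emptyset$, and that*

$$
\lambda_n\to1,\quad\lambda_n'\to1,\quad\liminf_{n\to\infty}a_nb_n>0,\quad\liminf_{n\to\infty}a_nc_n>0.
\tag{1.3}
$$

*Then the sequence given by (1.1) and (1.2) converges strongly to $P_Fx$.*

We simplify the proof in two places. First, the chain of boundedness and limit arguments that forms the body of the original proof is replaced by one inequality at a fixed index $n$. Second, the entire sequence is shown to converge directly to any one of its weak cluster points. Both changes also weaken the hypotheses. The first removes the factor $a_n$ from (1.3), and the second shows that the conditions on the weights are needed only along a subsequence.

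The closest precedent known to us for the one-step inequality is due to He and Shi [8, Theorem 3.1 and Lemma 6.3]. For a single nonexpansive mapping, they bound $\|x_n-Tx_n\|$ in terms of an arbitrary point of the Martinez-Yanes–Xu set. Their estimate uses Lipschitz continuity, which is unavailable here. We use instead the inner product inequality from the standard description of the fixed points of a convex combination of quasi-nonexpansive mappings; see [4, Chapter 4].

Section 2 lists the elementary facts that we need. Section 3 proves Theorem 1.1, and Section 4 proves its shrinking counterpart. Section 5 compares the argument with earlier ones.

## 2. Preliminaries

A bounded sequence in $H$ has a *weak cluster point*, that is, a weak limit of a subsequence. Closed balls are weakly closed. The projection $P_K$ is nonexpansive and satisfies

$$
\langle u-P_Ku,\ P_Ku-h\rangle\ge0\qquad(u\in H,\ h\in K).
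\tag{2.1}
$$

Expanding $\|(u-p)+(p-h)\|^2$ shows that

$$
\langle u-p,\ p-h\rangle\ge0\quad\Longrightarrow\quad\|p-h\|^2\le\|u-h\|^2-\|u-p\|^2 .
\tag{2.2}
$$

The fixed point set of a quasi-nonexpansive $S\colon C\to C$ is closed and convex [9]. Indeed, as in [3], it is the intersection over $p\in C$ of the closed convex sets $\{h\in C:\|Sp-h\|\le\|p-h\|\}$; to see that a point $h$ of the intersection is fixed, take $p=h$. Thus $P_F$ in Theorem 1.1 is defined.

Following [11, 12], we call $S\colon C\to C$ *mean-demiclosed* if, for every bounded sequence $\{p_n\}$ in $C$, all weak cluster points of $\{S_np_n\}$ belong to $F(S)$.

## 3. CQ method

Since $\|x_n\|^2-\|p\|^2-2\langle x_n-p,h\rangle=\|x_n-h\|^2-\|p-h\|^2$ for every $p$, the inequality defining $D_n$ in (1.2) says that

$$
\|y_n-h\|^2\le a_n\|x_n-h\|^2+b_n\|z_n-h\|^2+c_n\|w_n-h\|^2 .
\tag{3.1}
$$

We use only this form. The following lemma concerns a single step and involves no limits.

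**Lemma 3.1.** *Let $S,T\colon C\to C$ be quasi-nonexpansive with a common fixed point $q$. Given $n\in\mathbb N$ and $x_n\in C$, define $z_n,w_n,y_n,D_n$ by (1.2), and put*

$$
r_n=\|x_n-q\|,\qquad\varepsilon_n=1-\min\{\lambda_n,\lambda_n'\}.
$$

*Then $D_n$ is a closed convex set containing $q$, the points $z_n,w_n$ lie within distance $r_n$ of $q$, and every $h\in D_n$ satisfies*

$$
b_n\|x_n-S_nz_n\|^2+c_n\|x_n-T_nw_n\|^2\le4r_n\bigl(\|x_n-h\|+\varepsilon_nr_n\bigr).
\tag{3.2}
$$

*Proof.* The terms $\|h\|^2$ in (3.1) cancel, leaving an affine inequality, so $D_n$ is closed and convex. The intersection of $C$ with any closed ball centered at $q$ is convex and invariant under $S$ and $T$. Hence

$$
\|S_nz_n-q\|\le\|z_n-q\|\le r_n,\qquad\|T_nw_n-q\|\le\|w_n-q\|\le r_n ,
$$

and convexity of $\|\cdot\|^2$ gives (3.1) for $h=q$.

Let $B$ be the closed ball with center $q$ and radius $r_n$. For $p\in B$, expanding $\|(x_n-q)-(x_n-p)\|^2\le r_n^2$ gives

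$$
\|x_n-p\|^2\le2\langle x_n-p,\ x_n-q\rangle .
$$

Apply this to $p=S_nz_n$ and $p=T_nw_n$, and add with weights $b_n$ and $c_n$. This bounds the left side of (3.2) by

$$
2\langle x_n-y_n,\ x_n-q\rangle\le2r_n\bigl(\|x_n-h\|+\|y_n-h\|\bigr).
\tag{3.3}
$$

Both $z_n$ and $w_n$ are convex combinations of points of $B$ with weight at least $1-\varepsilon_n$ on $x_n$, so they lie within $2\varepsilon_nr_n$ of $x_n$. Thus each of the three distances on the right of (3.1) is at most $\|x_n-h\|+2\varepsilon_nr_n$. For $h\in D_n$, the same bound therefore holds for $\|y_n-h\|$. Inserting it in (3.3) gives (3.2). □

Because $0\le a_n\le1$, the next theorem contains Theorem 1.1.

**Theorem 3.2.** *Suppose that $S,T\colon C\to C$ are quasi-nonexpansive and mean-demiclosed, that $F=F(S)\cap F(T)\neq\emptyset$, and that*

$$
\lambda_n\to1,\quad\lambda_n'\to1,\quad\liminf_{n\to\infty}b_n>0,\quad\liminf_{n\to\infty}c_n>0.
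\tag{3.4}
$$

*Then, for every $x\in C$, the sequence given by (1.1) and (1.2) is well defined and converges strongly to $P_Fx$.*

*Proof.* We have $F\subset C=Q_1$. If $x_n$ is defined and $F\subset Q_n$, then $D_n\cap Q_n$ is a closed convex set containing $F$, by Lemma 3.1. So $x_{n+1}$ is defined, and $F\subset Q_{n+1}$ by (2.1). By induction, this holds for all $n$.

Put $d_n=\|x-x_n\|$. By (2.2),

$$
\|x_n-h\|^2\le\|x-h\|^2-d_n^2\qquad(h\in Q_n).
\tag{3.5}
$$

Taking $h\in F$ gives $d_n\le\|x-P_Fx\|$, so $\{x_n\}$ is bounded. Taking $h=x_{n+1}$ gives $\|x_n-x_{n+1}\|^2\le d_{n+1}^2-d_n^2$. Hence $d_n$ increases to a limit $d\le\|x-P_Fx\|$, and $x_n-x_{n+1}\to0$. Now apply Lemma 3.1 with a fixed $q\in F$ and $h=x_{n+1}\in D_n$. It shows that $\{z_n\}$ and $\{w_n\}$ are bounded and, by (3.4), that

$$
x_n-S_nz_n\to0,\qquad x_n-T_nw_n\to0.
\tag{3.6}
$$

Let $v$ be a weak cluster point of $\{x_n\}$. By (3.6) and mean-demiclosedness, $v\in F$. Since closed balls are weakly closed, $\|x-v\|\le d\le\|x-P_Fx\|$, so $v=P_Fx$. Finally, (3.5) with $h=v$ gives

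$$
\|x_n-v\|^2\le d^2-d_n^2\to0 .\qquad\square
$$

The absence of a lower bound on $a_n$ gives the following result for one mapping.

**Corollary 3.3.** *Let $T\colon C\to C$ be quasi-nonexpansive and mean-demiclosed. Let $\lambda_n,a_n\in[0,1]$ satisfy $\lambda_n\to1$ and $\limsup a_n<1$. Then the sequence (1.1) with*

$$
\begin{aligned}
z_n&=\lambda_nx_n+(1-\lambda_n)Tx_n,\\
y_n&=a_nx_n+(1-a_n)T_nz_n,\\
D_n&=\{h\in C:\|y_n-h\|^2\le a_n\|x_n-h\|^2+(1-a_n)\|z_n-h\|^2\}
\end{aligned}
$$

*converges strongly to $P_{F(T)}x$.*

*Proof.* In Theorem 3.2 take $S=T$, $\lambda_n'=\lambda_n$, $\nu_n=\nu_n'=1-\lambda_n$ and $b_n=c_n=(1-a_n)/2$, with the other inner weights equal to zero. □

We add two remarks. First, a 2-generalized hybrid mapping with a fixed point is quasi-nonexpansive and mean-demiclosed [15, 16]. Corollary 3.3 therefore contains the theorem of Alizadeh and Moradlou [1] in the form quoted in [12, Theorem 3.5]. As Kondo observes there, the conditions on the weights keep Theorem 1.1 from implying that result completely.

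Second, Theorem 3.2 remains true if (3.4) holds only as $n\to\infty$ through one infinite set $J\subset\mathbb N$. In that case (3.6) holds along $J$, and we take for $v$ a weak cluster point of $\{x_n\}_{n\in J}$. Nothing else in the proof changes, and its last line still gives convergence of the whole sequence. For the shrinking projection method, conditions imposed only along a subsequence already appear in Kimura and Takahashi [10].

## 4. Shrinking projection method

For nested sets, Kondo requires less than mean-demiclosedness. The condition on $S$ is that, for every bounded sequence $\{p_n\}$ in $C$ and every subsequence,

$$
S_{n_j}p_{n_j}\to v\ \text{ strongly}\quad\Longrightarrow\quad v\in F(S).
\tag{4.1}
$$

The next statement is [12, Theorem 4.1] with (1.3) weakened to (3.4). The Cauchy argument in its proof is the usual one, also used in [12]. Lemma 3.1 replaces the estimates that follow it there.

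**Theorem 4.1.** *Suppose that $S,T\colon C\to C$ are quasi-nonexpansive, that both satisfy (4.1), that $F=F(S)\cap F(T)\ne\emptyset$, and that (3.4) holds. Let $u_n\to u$ in $H$. With $D_n$ as in (1.2), set*

$$
x_1\in C,\qquad C_1=C,\qquad C_{n+1}=C_n\cap D_n,\qquad x_{n+1}=P_{C_{n+1}}u_{n+1}.
$$

*Then $\{x_n\}$ is well defined and converges strongly to $P_Fu$.*

*Proof.* By Lemma 3.1 and induction, each $C_n$ is a closed convex set containing $F$, so the iteration is defined. Put $v_n=P_{C_n}u$ and $d_n=\|u-v_n\|\le\|u-P_Fu\|$. For $m\ge n$ we have $v_m\in C_n$, so (2.1) and (2.2) give

$$
\|v_n-v_m\|^2\le d_m^2-d_n^2 .
$$

Thus $\{d_n\}$ is nondecreasing and bounded, and $\{v_n\}$ is a Cauchy sequence. Its limit $v$ satisfies $\|u-v\|\le\|u-P_Fu\|$. Since $\|x_n-v_n\|\le\|u_n-u\|$ for $n\ge2$, we also have $x_n\to v$.

Apply Lemma 3.1 with a fixed $q\in F$ and $h=x_{n+1}\in D_n$. It shows that $\{z_n\}$ and $\{w_n\}$ are bounded and, by (3.4), that $S_nz_n\to v$ and $T_nw_n\to v$. By (4.1), $v\in F$, and therefore $v=P_Fu$. □

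## 5. Concluding Remarks

The induction and the monotonicity of $d_n$ in the proof of Theorem 3.2 are common to methods of Haugazeau type [3, 6, 7, 19]. The simplification lies in the two remaining stages.

To pass from $x_n-x_{n+1}\to0$ to (3.6), the proof in [12] bounds seven auxiliary sequences and establishes the intermediate limits numbered (3.10)–(3.13) there. It then applies the three-point norm identity of [18], which introduces the products $a_nb_n$ and $a_nc_n$. This work is repeated for the shrinking method. Here (3.2) makes the passage at once for both methods, without those limits or that identity.

To finish, [12] extracts a further subsequence from an arbitrary subsequence, proves that it converges strongly, and identifies its limit. The general principles in [2, Proposition 2.1], [5, Theorem 22] and [8, Lemma 2.4] likewise require every weak cluster point to be a solution, and that requirement must be verified separately. Here one cluster point is substituted into (3.5), an inequality already in hand, so no such principle is needed. We claim no priority for this elementary observation in itself. The contribution is the estimate (3.2) and the resulting proofs under (3.4).
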